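# A Sharp Conditional Lower Bound on the Running Time of Smooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-adaptive proximal point methods and high-order regularization methods can reduce the gradient norm below $\epsilon$ in $O(\epsilon^{-a})$ iterations with $a<4/3$. It is shown, under a complexity hypothesis, that no algorithm achieves such an exponent in running time, even if an arbitrary polynomial factor in the input length is allowed. The hypothesis follows from the randomized strong exponential time hypothesis together with subexponentially secure indistinguishability obfuscation and injective pseudorandom generators. The lower bound holds for explicitly given, normalized quartic polynomials that are bounded below. It also holds for $C^\infty$ functions whose derivatives of each order greater than one are bounded independently of the dimension. For quartics, a proximal Newton method attains the exponent $4/3$. Consequently, under the hypothesis, the iterations saved by a proximal parameter $\beta\|f'[\mathbf x]\|^\eta$ with $\eta>2/3$, or by Taylor models of order greater than three, are paid for in the subproblems in the worst case.

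**Key words.** proximal point, self-adaptive method, tensor method, stationary point, fine-grained complexity

**AMS subject classifications.** 90C26, 90C60, 68Q17, 65Y20

## 1. Introduction

We study the time needed to compute an approximate stationary point of the problem

$$\min\{f(\mathbf x):\mathbf x\in\mathbb R^n\},\tag{1.1}$$

where $f$ is smooth and bounded below, but need not be convex. A point is *$\epsilon$-stationary* if $\|f'[\mathbf x]\|\le\epsilon$.

The proximal point method replaces (1.1) by a sequence of subproblems with cost functions
$$F_k(\mathbf x)=f(\mathbf x)+\tfrac12\mu_k\|\mathbf x-\mathbf x_k\|^2 .$$
Hager and Zhang [11] take $\mu_k=\beta\|f'[\mathbf x_k]\|^\eta$ with $\eta\in(0,2)$. One of their acceptance tests is

$$F_k(\mathbf x_{k+1})\le f(\mathbf x_k),\qquad \|F_k'[\mathbf x_{k+1}]\|\le\theta\mu_k\|\mathbf x_{k+1}-\mathbf x_k\|.\tag{1.2}$$

For smooth functions with a local error bound and a locally convex solution set, and for small $\theta$, they obtain local convergence of order $1+\eta$. Their motivation is to save computing time on ill-conditioned problems. Increasing $\eta$ also improves the global iteration count, which is $O(\epsilon^{\eta-2})$ (see section 5). However, it weakens the regularization, so the subproblems become harder. We ask how much of the saving in iterations can become a saving in time.

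The same question arises for high-order methods. If the $p$th derivative of $f$ is Lipschitz continuous, the method of Birgin et al. [4] needs $O(\epsilon^{-(p+1)/p})$ iterations, each of which approximately solves a nonconvex subproblem. For $p=1$ and $p=2$ this exponent is attained by gradient descent and by cubic regularization [18], whose steps are tractable. For $p=3$, He and Zhang [12] recently obtained the exponent $4/3$, up to logarithmic factors, with a proximal Newton method whose matrix computations are eigendecompositions and linear solves. One might expect tractable methods with exponents $5/4, 6/5,\dots$ to follow.

Oracle lower bounds do not decide this. The bound of Carmon et al. [7] has the exponent $(p+1)/p$. A quartic polynomial is determined by $O(n^4)$ function values, so any remaining difficulty is computational.

On the computational side, finding approximate KKT points over a box is CLS-complete [8], even for polynomials of degree five [3] or two [9]. Hollender and Zampetakis [13] prove PLS-completeness for unconstrained functions given by Turing machines, and they ask about the complexity of higher-order methods. Further hardness results concern critical points of polynomials [1] and fourth-order local minimizers [2]. These results concern solvability in polynomial time. They do not determine the best power of $1/\epsilon$ for very smooth functions.

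We determine this power for quartics, under a complexity hypothesis. Call $f$ a *normalized quartic* if it is a rational polynomial of degree at most four with

$$\|f\|_1\le1,\qquad f(\mathbf 0)=0,\qquad \inf f\ge-1,\tag{1.3}$$

where $\|f\|_1$ is the sum of the absolute values of the coefficients. Under hypothesis (H0) of section 2, we show that no randomized algorithm finds $\epsilon$-stationary points of all normalized quartics in time

$$\operatorname{poly}(\operatorname{len}f)\,\epsilon^{-a}\qquad\text{with } a<4/3,\tag{1.4}$$

where $\operatorname{len} f$ is the input length. The algorithm sees all coefficients and is otherwise unrestricted. The exponent $4/3$ itself is attained.

The lower bound persists for $C^\infty$ functions with dimension-free bounds on all derivatives of order at least two. For these functions, the exponent in the number of evaluations can be brought arbitrarily close to one by [4], while the exponent in the running time stays at least $4/3$. Some hypothesis is needed, since an unconditional proof would imply $\mathrm P\ne\mathrm{NP}$.

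The main work is an unconditional reduction, which encodes a sequential computation of $N$ steps in a quartic with $\epsilon\approx N^{-3/4}$. The chain in [7] uses a new coordinate for each step. We can afford only a small power of $N$ as the dimension, so variables must be reused. We arrange them in levels, like the digits of a counter. The weights must grow slowly enough that the largest is close to $N$, and no stationary point, including a saddle point, may be left that fails to reveal a solution.

Section 2 states the hypothesis and derives it from standard assumptions. Section 3 constructs a bound constrained quartic, and section 4 removes the constraints. The lower bounds are proved in section 5, and their sharpness for quartics in section 6.

**1.1. Notation.** The Euclidean norm and the operator norms it induces are denoted $\|\cdot\|$. Derivatives at $\mathbf x$ are written $f'[\mathbf x]$, $f''[\mathbf x]$, and so on. Time means bit operations. The number of bits in the coefficient list of $f$ is $\operatorname{len}f\ge n$, and $\epsilon$ is a negative power of two. The symbol $\operatorname{poly}$ stands for a fixed polynomial. Randomized algorithms must succeed with probability at least $2/3$.

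## 2. The complexity hypothesis

A *line problem* consists of an integer $N\ge2$, a bit string $v_0$, and two Boolean circuits $\sigma$ and $\tau$ acting on strings of the same length as $v_0$. The string $\sigma(v)$ is the successor of $v$, and $\tau(v)\in\{0,\dots,N\}\cup\{\bot\}$ is its time. A string is *valid* if $\tau(v)\ne\bot$, and we require $\tau(v_0)=0$. A solution is either of the following:

- (S1) a valid string $v$ with $\tau(\sigma(v))\ne\tau(v)+1$;
- (S2) two distinct valid strings with the same time.

This is a variant of the unique end of potential line problem [10]. Let $S$ denote the length of the input, with $N$ written in binary. Following $\sigma$ from $v_0$ finds a solution in time $\operatorname{poly}(S)N$. Our hypothesis is that no algorithm is faster by a power of $N$.

**(H0)** For no $a<1$ does a randomized algorithm solve all line problems in time $\operatorname{poly}(S)N^{a}$.

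We derive (H0) from the following two assumptions.

**(H1)** For no $a<1$ does a randomized algorithm decide satisfiability of all CNF formulas $\varphi$ with $m$ variables in time $\operatorname{poly}(\operatorname{len}\varphi)2^{am}$.

**(H2)** There exist a subexponentially secure indistinguishability obfuscator and a subexponentially secure injective pseudorandom generator $\Gamma:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$.

Condition (H1) follows from the randomized form of the strong exponential time hypothesis [15]. An obfuscator is a randomized polynomial time map from circuits to equivalent circuits, under which equivalent circuits of equal size have indistinguishable images; see [16] for a construction. The output of $\Gamma$ on a uniform input is indistinguishable from uniform. Subexponential security means that, for some $\nu>0$, circuits of size $2^{\lambda^\nu}$ have distinguishing advantage at most $2^{-\lambda^\nu}$, where $\lambda$ is the security parameter.

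Such a generator yields a subexponentially secure *puncturable pseudorandom function* $E_K$ with values in $\{0,1\}^\lambda$ (see [19]). For any argument $\xi$ fixed in advance, a punctured key evaluates $E_K$ everywhere except at $\xi$. Given this key, $E_K(\xi)$ is indistinguishable from uniform.

The next proof uses the punctured program technique of [19], applied step by step as in [6, 17]. Related hardness results for local search appear in [5, 14].

**PROPOSITION 2.1.** *Conditions* (H1) *and* (H2) *imply* (H0).

*Proof.* Let $\varphi$ have $m$ variables, put $N=2^m$, and number the assignments $0,\dots,N-1$. Choose a random key $K$. Define a circuit $P$ on triples $(t,b,z)$, with $0\le t\le N$ and $b\in\{0,1\}$, as follows. It rejects unless $z=E_K(t,b)$. If it accepts and $t<N$, it returns
$$(t+1,\ b',\ E_K(t+1,b')),\qquad b'=b\vee\varphi(t).$$
If it accepts and $t=N$, it returns its input. An obfuscation of $P$ defines a line problem: $\sigma$ is the output, $\tau=t$ on accepted triples, and $v_0=(0,0,E_K(0,0))$.

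Let $b(t)=1$ if an assignment numbered below $t$ satisfies $\varphi$, and let $b(t)=0$ otherwise. Let $P_i$ act as $P$, except that it also rejects when $t<i$ and $b\ne b(t)$. These circuits occur only in the analysis. They have polynomial size, since the first satisfying assignment can be built in. All circuits are padded to a common size.

Put $\xi=(i,1-b(i))$. The circuit $P_i$ needs $E_K(\xi)$ only in its acceptance test, and $v_0$ does not contain this value. Since $\Gamma$ is injective, $P_i$ is equivalent to a circuit that stores the key punctured at $\xi$ and the string $y=\Gamma(E_K(\xi))$, and tests $\Gamma(z)=y$ when $(t,b)=\xi$.

Replace $E_K(\xi)$ by a uniform string, and then replace $y$ by a uniform string. Both changes are indistinguishable. With probability at least $1-2^{-\lambda}$, the new $y$ lies outside the range of $\Gamma$, and then the circuit is equivalent to $P_{i+1}$.

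Suppose that an algorithm violates (H0). Take $\lambda$ to be a sufficiently large polynomial in $\operatorname{len}\varphi$, and sum the advantages over $i=0,\dots,N$. The probability that the algorithm returns a triple with middle entry $b(N)$ then differs by at most $1/100$ between the problems built from $P$ and from $P_{N+1}$.

For $P_{N+1}$, the only solution is $(N,b(N),E_K(N,b(N)))$. Hence the algorithm, applied to the problem built from $P$, yields $b(N)$ with probability above $0.65$. Since $b(N)$ tells whether $\varphi$ is satisfiable, a majority vote contradicts (H1). ∎

No cryptography is used in the remaining sections.

## 3. Reduction to a bound constrained problem

Fix an integer $J\ge1$ and a line problem. Let $B$ be the least integer with $B^J>N$, so that $2\le B\le2N^{1/J}$. We call a quantity *moderate* if it is at most $\operatorname{poly}(S)N^{c/J}$, where the polynomial may depend on $J$ but the constant $c$ may not.

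Build a circuit of NAND gates which, from $v$, computes a validity bit and the binary expansions, of a common length, of
$$\tau(v),\quad \tau(v)+1,\quad\tau(v)+B,\quad\dots,\quad\tau(v)+B^{J-1}.$$
Let $\mathbf w(v)\in\{0,1\}^s$ list $v$ and the values of all gates. For valid $v$, we call $\mathbf w(v)$ a *record* with time $\tau(v)$. Records are characterized by constraints on at most three bits each: one for every gate, and one for the validity bit. Build also a NAND circuit that maps $\mathbf w(v)$ to $\mathbf w(\sigma(v))$. It has $m_0$ gates, listed in topological order, of which $s$ distinct gates are outputs.

All variables of our problem range over $[0,1]$. They are divided into levels $j=0,\dots,J$. Level $j$ contains *blocks* $\mathbf x_{j,i}$ and scalar *switches* $c_{j,i}$ for $0\le i\le m_j$, where $m_j=B$ for $j\ge1$. Boolean constraints are attached to the blocks as follows.

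- The block $\mathbf x_{j,0}$ has $s$ entries and no constraints.
- For $i,j\ge1$, the block $\mathbf x_{j,i}$ has $s$ entries. Its constraints say that it is a record and that its field $\tau$ agrees bit by bit with the field $\tau+B^{j-1}$ of $\mathbf x_{j,i-1}$.
- For $i\ge1$, the block $\mathbf x_{0,i}$ has one entry, representing gate $i$ of the second circuit with input $\mathbf x_{0,0}$. Its one constraint says that it is the NAND of the entries feeding that gate.

The *penalty* of a constraint is the multilinear polynomial equal to one at violating Boolean points and zero at the others. On the unit cube, its values lie in $[0,1]$ and its partial derivatives lie in $[-1,1]$. Let $p_{j,i}$ be the sum of the penalties of block $\mathbf x_{j,i}$.

Choose an integer $Q\ge3$ that bounds $s$, $m_0+1$, the number of constraints of any block, and the number of constraints containing any variable. We can take $Q\le\operatorname{poly}(S)$, with no factor of $B$.

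The *output* $\mathbf o_j$ of level $j\ge1$ is $\mathbf x_{j,B}$, while $\mathbf o_0$ consists of the output gates. The *inputs* are

$$\mathbf u_J=\mathbf w(v_0),\qquad \mathbf u_{j-1}=\sum_{i=0}^Bc_{j,i}(\mathbf x_{j,i}-\mathbf x_{j,i-1}),\qquad \mathbf x_{j,-1}:=\mathbf 0.\tag{3.1}$$

When the switches of a level read $1,\dots,1,0,\dots,0$, the level below receives the last block whose switch is on. Its task is to propose the next block.

Define $d(\mathbf x,\mathbf u)=\sum_{l=1}^s(x_l+u_l-2x_lu_l)$. For Boolean $\mathbf u$ and $\mathbf x\in[0,1]^s$, this is the $\ell^1$ distance. The accumulated error through block $i$ is

$$e_{j,i}=8\Big(d(\mathbf x_{j,0},\mathbf u_j)+\sum_{l=1}^ip_{j,l}+2Q\sum_y y(1-y)\Big),\tag{3.2}$$

where $y$ runs over the entries of $\mathbf x_{j,0},\dots,\mathbf x_{j,i}$. The following terms draw each block toward its proposed value; here $i,j\ge1$ in the last formula and $i\ge 1$ in the second:
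$$q_{j,0}=d(\mathbf x_{j,0},\mathbf u_j),\qquad q_{0,i}=c_{0,i-1}\,p_{0,i},\qquad q_{j,i}=c_{j-1,m_{j-1}}\,d(\mathbf x_{j,i},\mathbf o_{j-1}).$$
The cost function is

$$G=\sum_{j=0}^JR_jG_j,\qquad G_j=\sum_{i=0}^{m_j}\big(c_{j,i}(e_{j,i}-1)+\gamma q_{j,i}\big),\tag{3.3}$$

where
$$R_j=(100Q^2B)^j,\qquad\gamma=\frac1{1000Q^3B^2}.$$
Since $\mathbf u_j$ has degree at most two, $G$ has degree at most four.

Given a point of the cube, round $\mathbf o_0$ and all blocks of the levels $j\ge1$ to nearest Boolean vectors. These vectors, together with $\mathbf w(v_0)$, are called *listed*. Each of them contains a string $v$.

**LEMMA 3.1.** *Suppose that, at a point of the cube, the derivative of $G$ along every feasible coordinate direction of level $j$ is at least $-\gamma R_j/4$, for $j=0,\dots,J$. Then the listed strings include a solution of the line problem.*

*Proof.* Assume that they do not. We first bound the interaction between levels. Put $C_{j,h}=\sum_{i\ge h}c_{j,i}$.

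Level $j$ enters $G_{j-1}$ only through $\mathbf u_{j-1}$. The function $G_{j-1}$ is affine in $\mathbf u_{j-1}$, with coefficients of magnitude at most $8(m_{j-1}+1)+\gamma\le9QB$. The derivative of $\mathbf u_{j-1}$ with respect to a switch has entries in $[-1,1]$. Its derivative with respect to an entry of $\mathbf x_{j,h}$ has at most one nonzero entry, namely $c_{j,h}-c_{j,h+1}$, where $c_{j,B+1}=0$.

Level $j$ enters $R_{j+1}G_{j+1}$ only through $\sum_{i\ge1}q_{j+1,i}$, which carries the factor $\gamma R_{j+1}=R_j/(10QB)$. The derivative of this sum has magnitude at most $QB$ with respect to $c_{j,m_j}$, and at most $Bc_{j,m_j}$ with respect to an entry of $\mathbf o_j$.

Thus each of the two terms $R_{j\pm1}G_{j\pm1}$ has derivative of magnitude at most $R_j/10$ with respect to a switch of level $j$, and at most $R_jC_{j,h}/10$ with respect to an entry of $\mathbf x_{j,h}$. It follows that
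$$\Big|\frac1{R_j}\frac{\partial G}{\partial c_{j,i}}-(e_{j,i}-1)\Big|\le\frac15+\gamma\le\frac14 .$$
By the hypothesis of the lemma,

$$e_{j,i}\le\tfrac14\ \Longrightarrow\ c_{j,i}=1,\qquad\quad c_{j,i}>0\ \Longrightarrow\ e_{j,i}\le2.\tag{3.4}$$

Next let $\partial$ be the derivative along a feasible coordinate direction in block $\mathbf x_{j,h}$. Among the terms $q_{j,i}$ with $i\ne h$, only those with $j=0$ and $i>h$ can depend on this block. Their derivatives total at most $C_{0,h}$ in magnitude. Since $1/5+\gamma\le1/2$, we obtain

$$-\frac\gamma4\le\frac{\partial G}{R_j}\le\sum_{i\ge h}c_{j,i}\,\partial e_{j,i}+\gamma\,\partial q_{j,h}+\frac12C_{j,h}.\tag{3.5}$$

We now prove the following assertion by induction on $j$.

> If $\mathbf w$ is a listed record with time $t$ and $\|\mathbf u_j-\mathbf w\|_\infty\le1/(32Q)$, then $c_{j,m_j}=1$ and $\mathbf o_j$ is a record with time $t+B^j$.

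Fix $j$, assume the assertion for $j-1$ if $j\ge1$, and drop the subscript $j$ on the variables of this level. Call $(\mathbf x_0,\dots,\mathbf x_i)$ *correct* if it is Boolean, $\mathbf x_0=\mathbf w$, and the constraints of these blocks hold. The assumption on $\mathbf u_j$ gives
$$|d(\mathbf x_0,\mathbf u_j)-d(\mathbf x_0,\mathbf w)|\le1/32 .$$
For a correct sequence we therefore have $e_i\le1/4$, and $c_i=1$ by (3.4).

Suppose that there is a least index $h$ for which $(\mathbf x_0,\dots,\mathbf x_h)$ is not correct, and write $C=C_{j,h}$. We first show that $C$ is small.

If $c_i>0$ for some $i\ge h$, then (3.4) yields
$$d(\mathbf x_0,\mathbf w)+\sum_{l=1}^ip_l+2Q\sum_yy(1-y)\le\frac9{32}.$$
Every entry of the blocks $0,\dots,i$ is then within $1/8$ of a Boolean value. A constraint violated by the rounded blocks would have penalty at least $5/8$. Also, $\mathbf x_0$ rounds to $\mathbf w$. Hence the rounded sequence is correct, and in particular $\mathbf x_h$ differs from its rounding $\hat{\mathbf x}_h$.

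Move any entry in which they differ toward $\hat{\mathbf x}_h$. The term $2Qy(1-y)$ has derivative at most $-3Q/2$. The penalties contribute at most $Q$, and $d(\mathbf x_0,\mathbf u_j)$ does not increase. So $\partial e_i\le-1$ for every $i\ge h$ with $c_i>0$, and (3.5) becomes

$$-\gamma/4\le-C/2+\gamma\,\partial q_h.\tag{3.6}$$

As $|\partial q_h|\le2$, we conclude that $C\le5\gamma$. This bound is trivial if $C=0$.

We next find a Boolean block $\mathbf z$ such that $(\mathbf x_0,\dots,\mathbf x_{h-1},\mathbf z)$ is correct and $\partial q_h\le-1/2$ whenever an entry of $\mathbf x_h$ moves toward $\mathbf z$. There are three cases.

- If $h=0$, take $\mathbf z=\mathbf w$.
- If $h\ge1$ and $j=0$, take the correct value of gate $h$. Its inputs are Boolean and $c_{h-1}=1$, so $\partial q_h=-1$.
- If $h\ge1$ and $j\ge1$, then $c_i=1$ for $i<h$, and (3.1) gives
$$\|\mathbf u_{j-1}-\mathbf x_{h-1}\|_\infty\le C\le5\gamma\le1/(32Q).$$
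Since $\mathbf x_{h-1}$ is a listed record, the induction hypothesis applies. It shows that $\mathbf z=\mathbf o_{j-1}$ satisfies the constraints of block $h$ and that $c_{j-1,m_{j-1}}=1$. Again $\partial q_h=-1$.

If $C>0$, then $\hat{\mathbf x}_h=\mathbf z$. In the first two cases, this holds because the correct block is unique. In the third, $\hat{\mathbf x}_h$ and $\mathbf z$ are listed records with the same time, and they would form a solution (S2) if they differed.

By the choice of $h$, some entry of $\mathbf x_h$ differs from that of $\mathbf z$. Move this entry toward $\mathbf z$. Inequality (3.6) holds for this direction, by the preceding paragraph if $C>0$ and directly from (3.5) if $C=0$. It gives $-\gamma/4\le-\gamma/2$, which is impossible.

Hence the whole level is correct and all its switches equal one. If $j\ge1$, its output is a record with time $t+B\cdot B^{j-1}$. If $j=0$ and $\mathbf w=\mathbf w(v)$, its output is $\mathbf w(\sigma(v))$. This is a record with time $t+1$, because $v$ is not a solution (S1). The induction is complete.

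Taking $j=J$ and $\mathbf w=\mathbf w(v_0)$ produces a record with time $B^J>N$. No such record exists. ∎

We restate the result in the form needed below. Numbers $W_i\ge1$ are *weights* for a polynomial $g$ if the absolute values of the coefficients of the monomials containing $x_i$ sum to at most $W_i$. A point of $[-1,1]^{n_0}$ is *$\delta$-stable* if, for each $i$, the derivative of $g$ along every feasible direction of coordinate $i$ is at least $-\delta W_i$.

**COROLLARY 3.2.** *In moderate time, one can construct a rational polynomial $g$ of degree at most four in $n_0$ variables with $g(\mathbf 0)=0$, weights $W_i$ that are powers of $16$, and an integer $1/\delta$, with the following properties:*

(a) *The quantities $n_0$, $1/\delta$, and $\max_iW_i/N$ are moderate.*

(b) *A solution of the line problem can be computed in moderate time from the signs of the coordinates of any $\delta$-stable point.*

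*Proof.* Substitute $(1+x_i)/2$ for the $i$th variable of $G$ and drop the constant term. We have $\|G_j\|_1\le(QB)^{O(1)}$, with an absolute exponent, and a variable of level $j$ occurs only in $G_{j-1}$, $G_j$, and $G_{j+1}$. Hence $AR_j$ is a weight for that variable, for some integer $A\le(QB)^{O(1)}$. The substitution preserves this bound.

Round $AR_j$ up to a power of $16$ and put $\delta=\gamma/(128A)$. A $\delta$-stable point then satisfies the hypothesis of Lemma 3.1, and its signs determine the listed strings. These strings and their pairs can be tested in moderate time. Finally,
$$\max_iW_i\le16A(100Q^2B)^J\le16A(200Q^2)^JN,$$
and $(200Q^2)^J\le\operatorname{poly}(S)$ because $J$ is fixed. ∎

## 4. Reduction to an unconstrained problem

We must remove the bounds without raising the degree or creating unwanted stationary points. Squared slack variables would create such points. We use instead a quartic in auxiliary variables that behaves like a steep penalty for $|x|>1$.

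Let $D\ge3$ be an integer, let $0<\zeta\le D^{-2}$, and put $\kappa=D^2\zeta$. For $x\in\mathbb R$ and $\mathbf y=(y_2,\dots,y_{D-1})$, define

$$\psi(x,\mathbf y)=\sum_{l=2}^D(y_l-xy_{l-1})^2+\zeta^2\sum_{l=2}^{D-1}y_l^4,\qquad y_1:=x,\quad y_D:=0.\tag{4.1}$$

**LEMMA 4.1.** *We have $\psi\ge x^4-x^2$ everywhere. At any point where $\|\nabla_{\mathbf y}\psi\|\le\zeta$,*

$$x\,\partial_x\psi\ge3\psi-\kappa(1+x^2),\tag{4.2}$$

$$|\partial_x\psi|\le10D(|x|^D+\kappa)\qquad\text{if }|x|\le1.\tag{4.3}$$

*Proof.* Let $r_l=y_l-xy_{l-1}$. The first assertion is trivial for $|x|\le1$. For $|x|>1$, the sum $\sum_{l=2}^Dx^{-l}r_l$ telescopes to $-1$. The Schwarz inequality then gives
$$\psi\ge\Big(\sum_{l\ge2}x^{-2l}\Big)^{-1}=x^4-x^2 .$$

For fixed $x$, write $\mathbf r=\mathbf A\mathbf y-(x^2,0,\dots,0)$, where $\mathbf A$ is bidiagonal. Solve for $\mathbf y$ in terms of $\mathbf A\mathbf y$, by forward substitution if $|x|\le1$ and by backward substitution otherwise. In either case, each $|y_l|$ is at most the $\ell^1$ norm of $\mathbf A\mathbf y$, so $\|\mathbf y\|\le D\|\mathbf A\mathbf y\|$. Thus $\psi$ is strongly convex in $\mathbf y$ with modulus $2/D^2$. When $\|\nabla_{\mathbf y}\psi\|\le\zeta$, it follows that

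$$\|\mathbf y\|\le D(\sqrt\psi+x^2),\qquad \psi\le\min_{\mathbf y}\psi+D^2\zeta^2/4.\tag{4.4}$$

If $y_l$ is assigned degree $l$, then $r_l$ is homogeneous of degree $l$. Euler's identity yields
$$x\,\partial_x\psi+\sum_{l=2}^{D-1}l\,y_l\,\partial_{y_l}\psi=\sum_{l=2}^D2l\,r_l^2+\zeta^2\sum_{l=2}^{D-1}4l\,y_l^4\ge4\psi .$$
By (4.4), the sum on the left is at most $\kappa(\sqrt\psi+x^2)\le\psi+\kappa(1+x^2)$. This proves (4.2).

Now let $|x|\le1$. The choice $y_l=x^l$ for $2\le l<D$ shows that $\min_{\mathbf y}\psi\le x^{2D}+D\zeta^2$. By (4.4), we have $\sqrt\psi\le|x|^D+\kappa\le2$ and $\|\mathbf y\|\le3D$. Since $|\partial_x\psi|\le2\sqrt\psi\,(2+\|\mathbf y\|)$, inequality (4.3) follows. ∎

Take $g$, $W_i$, and $\delta$ from Corollary 3.2, and set
$$\rho=\delta/20,\qquad K=2/\rho,\qquad D=\rho^{-3},\qquad\zeta=\rho^{12},$$
so that $\kappa=\rho^6$. Give each $x_i$ its own auxiliary vector $\mathbf y^i$, and define

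$$\Phi=g(\mathbf x)+K\sum_{i=1}^{n_0}W_i\,\psi(x_i,\mathbf y^i).\tag{4.5}$$

**LEMMA 4.2.** *Suppose that, for each $i$, the gradient of $\Phi$ with respect to $(x_i,\mathbf y^i)$ has norm at most $\zeta W_i$. Then $g$ has a $\delta$-stable point whose coordinates have the same signs as those of $\mathbf x$.*

*Proof.* Since $K\ge1$, Lemma 4.1 applies to each pair $(x_i,\mathbf y^i)$. Let $X=|x_i|$ be the largest magnitude of a coordinate of $\mathbf x$, and suppose that $X>1+\rho$. Then $X^4-X^2\ge\rho X^4$ and $|x_i\partial_ig|\le4W_iX^4$. By (4.2),
$$\zeta X\ge\frac{x_i\,\partial_{x_i}\Phi}{W_i}\ge-4X^4+3K\rho X^4-2K\kappa X^2\ge X^4,$$
which is impossible. Hence $\|\mathbf x\|_\infty\le1+\rho$.

Put $\hat x_i=\operatorname{sign}x_i$ if $|x_i|\ge1-\rho$, and $\hat x_i=x_i$ otherwise. Then $\|\hat{\mathbf x}-\mathbf x\|_\infty\le\rho$. Since $g$ has degree at most four,
$$|\partial_ig(\hat{\mathbf x})-\partial_ig(\mathbf x)|\le12(1+\rho)^2\rho W_i\le14\rho W_i .$$
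If $|x_i|<1-\rho$, then (4.3) and $\rho\le1/20$ give
$$|\partial_ig(\mathbf x)|\le\big(\rho^{12}+20\rho^{-4}e^{-1/\rho^2}+20\rho^2\big)W_i\le3\rho W_i .$$
If $|x_i|\ge1-\rho$, then (4.2) gives
$$\hat x_i\,\partial_ig(\mathbf x)\le(\zeta+3K\kappa)W_i\le3\rho W_i .$$
Every feasible derivative at $\hat{\mathbf x}$ along coordinate $i$ is therefore at least $-17\rho W_i\ge-\delta W_i$. ∎

It remains to scale the variables. The exponent $4/3$ arises in this step.

**THEOREM 4.3.** *For each fixed $J$, a line problem can be transformed in moderate time into a normalized quartic $f$ and a tolerance $\epsilon$ such that, for some moderate $T\ge1$, the following hold:*

(a) *$\epsilon^{-4/3}\le TN$.*

(b) *A solution of the line problem can be computed in time $T$ from the signs of the coordinates of any $\epsilon$-stationary point of $f$.*

(c) *The homogeneous part of $f$ of degree four is at least $\|\cdot\|^4/T$.*

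*Proof.* Let $W=\max_iW_i$, $\ell_i=(W_i/W)^{1/4}$, and $Z=5DKn_0$. The numbers $\ell_i$ are rational and at most one. Introduce the variables $\boldsymbol\xi^i=\ell_i(x_i,\mathbf y^i)$, of which there are $n=n_0(D-1)$, and define
$$f(\boldsymbol\xi)=\Phi/(ZW).$$

Consider a monomial of $\Phi$, and let $W_i$ be the least weight among its variables, where $\mathbf y^i$ has the weight of $x_i$. The change of variables multiplies its coefficient by at most $\ell_i^{-4}=W/W_i$. Hence the monomials of $g$ contribute at most $n_0W$ to the coefficient sum. Since $\|\psi\|_1\le4D$, the other terms contribute at most $4DKn_0W$. Thus $\|f\|_1\le1$.

Clearly $f(\mathbf 0)=0$. Moreover,
$$g\ge-\sum_iW_i(1+x_i^4),\qquad K\psi\ge2\psi\ge2(x^4-x^2)\ge x^4-1 .$$
So $\Phi\ge-2n_0W$ and $f\ge-1$. This proves that $f$ is normalized.

Let $\epsilon$ be the largest power of two not exceeding $\zeta/(ZW^{3/4})$. Then $\epsilon^{-4/3}\le(2Z/\zeta)^{4/3}W$, which gives (a). At an $\epsilon$-stationary point of $f$, the gradient of $\Phi$ with respect to $(x_i,\mathbf y^i)$ has norm at most
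$$ZW\ell_i\,\epsilon\le\zeta W_i^{1/4}\le\zeta W_i .$$
Lemma 4.2 and Corollary 3.2 give (b).

Finally, the degree four part of $g$ is at least $-\sum_iW_ix_i^4$, and that of $\psi$ is at least $x^4+\zeta^2\sum_{l=2}^{D-1}y_l^4$. Hence the degree four part of $f$ is at least $\zeta^2\|\boldsymbol\xi\|^4/(Zn)$, which gives (c). ∎

## 5. Lower bounds for the running time

A quartic has an unbounded Hessian. To show that this is not the source of the difficulty, fix a nonincreasing $C^\infty$ function $\chi$ equal to one on $[0,1]$ and zero on $[2,\infty)$. For a normalized quartic $f$, define

$$\tilde f(\mathbf x)=\chi(\|\mathbf x\|)f(\mathbf x)+4\big(1-\chi(\|\mathbf x\|)\big)\|\mathbf x\|^2.\tag{5.1}$$

Then $\tilde f\in C^\infty$, $\tilde f(\mathbf 0)=0$, and $\tilde f\ge-1$. For each $p\ge2$, the $p$th derivative of $\tilde f$ is bounded on $\mathbb R^n$ by a constant depending only on $p$. This holds because the derivatives of $f$ and of $\chi(\|\cdot\|)$ have dimension-free bounds on the ball of radius two.

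**THEOREM 5.1.** *Assume* (H0), *which holds in particular under* (H1) *and* (H2). *Let $a<4/3$. No randomized algorithm, given an arbitrary normalized quartic $f$ and a tolerance $\epsilon$, finds an $\epsilon$-stationary point of $f$ in time*
$$\operatorname{poly}(\operatorname{len}f)\,\epsilon^{-a}.$$
*The same is true for $\epsilon$-stationary points of $\tilde f$.*

*Proof.* We may assume $a>0$. Combine such an algorithm with Theorem 4.3. The length of $f$ is moderate, so every line problem is solved in time
$$\operatorname{poly}(S)\,N^{3a/4+c/J}.$$
Here $c$ depends on the algorithm but not on $J$. For large $J$ the exponent is less than one, contrary to (H0).

For the second assertion, take $f$, $\epsilon$, and $T$ from Theorem 4.3. Let $\Lambda\in[2T,4T]$ be a power of two, and put $h(\mathbf x)=\Lambda^{-4}f(\Lambda\mathbf x)$. This is a normalized quartic with the same degree four part as $f$. Its remaining coefficients have absolute sum at most $1/(2T)$. For $\|\mathbf x\|\ge1$, therefore,
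$$\langle h'[\mathbf x],\mathbf x\rangle\ge\frac{4\|\mathbf x\|^4}T-\frac{3\|\mathbf x\|^3}{2T}\ge\frac{\|\mathbf x\|}T .$$
Also $h(\mathbf x)\le\|\mathbf x\|^4\le4\|\mathbf x\|^2$ when $1\le\|\mathbf x\|\le2$. Since $\chi'\le0$, the radial derivative of $\tilde h$ is at least $1/T$ wherever $\|\mathbf x\|\ge1$.

Every $(\epsilon/\Lambda^3)$-stationary point $\mathbf x$ of $\tilde h$ thus lies in the open unit ball, where $\tilde h=h$. Then $\Lambda\mathbf x$ is $\epsilon$-stationary for $f$. Since $\Lambda$ is moderate, the first argument applies again. ∎

We now return to the two families of methods discussed in the introduction.

**COROLLARY 5.2.** *Assume* (H0), *and consider methods that start at the origin and stop at the first $\epsilon$-stationary point.*

(a) *Let $\eta\in(2/3,2)$, $\beta>0$, and $\theta\in(0,1]$. No algorithm generates, for all normalized quartics, proximal iterates satisfying* (1.2) *with $0<\mu_k\le\beta\|f'[\mathbf x_k]\|^\eta$ at an average time per iteration of $\operatorname{poly}(\operatorname{len}f)\,\epsilon^{-a}$ with $a<\eta-2/3$.*

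(b) *Let $p\ge4$. The method of order $p$ in* [4], *applied to the functions* (5.1), *has no implementation with an average time per iteration of $\operatorname{poly}(\operatorname{len}f)\,\epsilon^{-a}$ with $a<1/3-1/p$.*

*Proof.* Let $g_k=\|f'[\mathbf x_k]\|$, so that $g_0\le1$. By (1.2), we have $g_{k+1}\le2\mu_k\|\mathbf x_{k+1}-\mathbf x_k\|$, and hence
$$f(\mathbf x_k)-f(\mathbf x_{k+1})\ge\frac{\mu_k}2\|\mathbf x_{k+1}-\mathbf x_k\|^2\ge\frac{g_{k+1}^2}{8\beta g_k^\eta}.$$
Suppose that $g_0,\dots,g_m>\epsilon$. Summing, and comparing arithmetic and geometric means, gives
$$8\beta\ge m\Big(\prod_{k=0}^{m-1}\frac{g_{k+1}^2}{g_k^\eta}\Big)^{1/m}\ge m\,\epsilon^{2-\eta}\,\epsilon^{\eta/m}.$$
Therefore $m\le\max\{2\log_2(1/\epsilon),\,16\beta\epsilon^{\eta-2}\}$, and the method stops after $O(\epsilon^{\eta-2})$ iterations. Since $a+2-\eta<4/3$, part (a) follows from Theorem 5.1.

For (b), the iteration bound in [4] is $O(\epsilon^{-(p+1)/p})$. For fixed algorithm parameters, its constant depends only on $p$, the initial gap, and the Lipschitz constant of the $p$th derivative. It is therefore uniform over the functions (5.1), and Theorem 5.1 applies. ∎

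## 6. Attainment of the exponent

The exponent $4/3$ for a proximal Newton method is due to He and Zhang [12]. Our lower bound counts bit operations, so we include a direct argument for quartics in that model. The proximal parameter below has order $\epsilon^{2/3}$ in the original scaling.

**PROPOSITION 6.1.** *An $\epsilon$-stationary point of a normalized quartic can be found deterministically in time $\operatorname{poly}(\operatorname{len}f,\log(1/\epsilon))\,\epsilon^{-4/3}$.*

*Proof.* Let $r$ be the largest power of two with $24r^3\le\epsilon$, and put $h(\mathbf x)=f(r\mathbf x)/(24r^4)$. Then $h'''$ is $1$-Lipschitz, $h(\mathbf 0)-\inf h=O(\epsilon^{-4/3})$, and it suffices to find a $1$-stationary point of $h$.

Let $\alpha=1/1000$. From any $\mathbf x$, we will either find such a point or reduce $h$ by at least $\alpha^2/20$ with a step of length at most three. Write $\mathbf g$, $\mathbf H$, and $\mathbf T$ for the first three derivatives of $h$ at $\mathbf x$. The cubic Taylor polynomial has error at most $\|\mathbf z\|^4/24$ at $\mathbf x+\mathbf z$.

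If $\mathbf H+\frac12\mathbf I$ is not positive semidefinite, choose $\mathbf u$ with $\frac12\le\|\mathbf u\|\le1$ and $\langle\mathbf H\mathbf u,\mathbf u\rangle\le-\frac12\|\mathbf u\|^2$. The average of $h(\mathbf x\pm\mathbf u)$ is then at most $h(\mathbf x)-1/20$.

Otherwise, put $\mathbf M=\mathbf H+\mathbf I$ and $\|\mathbf u\|_M^2=\langle\mathbf M\mathbf u,\mathbf u\rangle\ge\frac12\|\mathbf u\|^2$. If $\|\mathbf M^{-1}\mathbf g\|_M>\alpha$, take a positive multiple $\mathbf u$ of $-\mathbf M^{-1}\mathbf g$ with $t=\|\mathbf u\|_M\in[\alpha/4,\alpha/2]$. The cubic terms cancel in the following average:
$$\tfrac89h(\mathbf x+\mathbf u)+\tfrac19h(\mathbf x-2\mathbf u)-h(\mathbf x)\le-\tfrac23t(\alpha-t)+\tfrac49t^4\le-\alpha^2/20 .$$

In the remaining case, start at $\mathbf z=\mathbf 0$ and apply the simplified Newton iteration for the proximal subproblem,
$$\mathbf z\mapsto\Psi(\mathbf z)=\mathbf z-\mathbf M^{-1}\big(h'[\mathbf x+\mathbf z]+\mathbf z\big).$$
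Round each iterate with an error of at most $\alpha/(2+2\|\mathbf M\|)$ in $\|\cdot\|_M$, and test whether $-\frac14\mathbf M\preceq\mathbf T[\mathbf z]\preceq\frac14\mathbf M$. If $\mathbf z$ and $\mathbf z'$ pass the test and have $M$-norm at most $3\alpha$, Taylor's formula gives
$$\|\Psi(\mathbf z)-\Psi(\mathbf z')\|_M\le(\tfrac14+18\alpha^2)\|\mathbf z-\mathbf z'\|_M\le\tfrac12\|\mathbf z-\mathbf z'\|_M .$$
Since $\|\Psi(\mathbf 0)\|_M\le\alpha$, all iterates up to and including the first failure have $M$-norm at most $3\alpha$. If no test fails, then after $O(\log(2+\|\mathbf M\|))$ steps we have $\|h'[\mathbf x+\mathbf z]+\mathbf z\|\le1/2$, and $\mathbf x+\mathbf z$ is $1$-stationary.

If the test fails at $\mathbf z$, there is a vector $\mathbf v$ with $\frac12\le\|\mathbf v\|_M\le1$ and $|\mathbf T[\mathbf z,\mathbf v,\mathbf v]|\ge1/16$. Choose the sign in $\mathbf u=\pm\mathbf z/(3\alpha)$ so that $\mathbf T[\mathbf u,\mathbf v,\mathbf v]\le-1/(48\alpha)$. Then
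$$\tfrac14h(\mathbf x+\mathbf u+\mathbf v)+\tfrac14h(\mathbf x+\mathbf u-\mathbf v)+\tfrac12h(\mathbf x-\mathbf u)-h(\mathbf x)\le\tfrac34+\tfrac14\mathbf T[\mathbf u,\mathbf v,\mathbf v]+\tfrac32\le-2 .$$

In each descent case, move to the best trial point. Over $O(\epsilon^{-4/3})$ moves, the iterates and the nearby gradients are bounded by $\operatorname{poly}(1/\epsilon)$. Each new point can therefore be rounded to $O(\log(n/\epsilon))$ bits per coordinate while retaining half the guaranteed decrease. The process stops within $O(\epsilon^{-4/3})$ moves. Rational Gaussian elimination performs the linear solves and the semidefiniteness tests, and supplies violating vectors, in polynomial time. ∎

## 7. Final discussion

Under (H0), the best exponent of $1/\epsilon$ in the time needed to find a stationary point of a normalized quartic is exactly $4/3$, and bounds on derivatives of every order cannot lower it. For self-adaptive proximal methods, the iteration exponent $2-\eta$ meets this value at $\eta=2/3$. For high-order methods, $(p+1)/p$ meets it at $p=3$. Beyond these values, the iteration count continues to improve, but the worst-case exponent in the running time cannot fall below $4/3$.

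Theorem 4.3 and Proposition 6.1 are unconditional, while the lower bounds depend on (H0). The dimension of the hard instances grows as a small power of $1/\epsilon$, so the results do not apply to fixed dimension or to algorithms with superpolynomial dependence on $n$. They are also consistent with the local superlinear convergence in [11], which concerns iterates already close to the solution set. We have not determined whether the same lower bound holds for functions satisfying a global error bound.
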